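# A Short Convergence Proof for the Generalized Adaptive Learning Rate PCA Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Zhu, Ye and Kuang that the generalized adaptive learning rate (GALR) PCA algorithm converges globally. The proof rests on one inequality: the squared error, divided by the component along the limiting eigenvector, shrinks by a fixed factor at every step. Boundedness, convergence and an explicit geometric rate follow at once. The argument is self-contained and widens the range of the step parameter from $0<\xi<0.8$ to the sharp range $0<\xi<1$.

## Keywords

GALR PCA Algorithm, DDT Method, Global Convergence, Lyapunov Function

## 1. Introduction

Oja's rule [1] extracts the first principal component of a data stream without factoring a matrix. Zufiria [2] studied it through a deterministic discrete time (DDT) system, and Yi, Ye, Lv and Tan [3] gave conditions for this system to converge with a constant learning rate. Lv, Yi and Tan [4] obtained global convergence with an adaptive rate that does not tend to zero. Zhu, Ye and Kuang [5] extended that rate to a two-parameter family, the GALR algorithm. Their main result [5, Theorem 3] is its global convergence for $0<\xi<0.8$.

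The proof in [5] uses two boundedness theorems and eight lemmas, with two arguments referred to [4]. It bounds the trajectory, shows that the minor components decay, controls the length by a perturbed scalar recursion, and ends with a Cauchy sequence argument.

The closest other work we know is by Jedra and Shah [6], who study a special case of the same iteration as gradient descent for rank-one approximation. Their theorem gives global linear convergence for $\xi=1/2$ and a simple top eigenvalue, and they remark that the second condition can be removed. Their analysis also has stages: the iterates first reach an attracting region, where they are compared with Heron's square root iteration.

In this paper all these stages are replaced by a one-step inequality, Lemma 1, which holds from the first iterate and controls length and direction together. Lyapunov functions are a standard tool for PCA learning rules [7], and ours is a classical expression from hyperbolic geometry [8]. What we have not found in earlier work is that this iteration contracts it. No cited result is used in the proof.

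## 2. Oja's Algorithm and the DDT Method

For a zero mean stationary input $x(k)\in R^n$ and output $y(k)=w^T(k)x(k)$, Oja's rule is

$$w(k+1)=w(k)+\eta\,y(k)\,[x(k)-y(k)w(k)].$$

The DDT method replaces $x(k)x^T(k)$ by its expectation $C$, which gives

$$w(k+1)=w(k)+\eta\,[Cw(k)-(w^T(k)Cw(k))\,w(k)].$$

The algorithm of [4] takes $\eta=\xi/(w^T(k)Cw(k))$.

## 3. The Generalized Adaptive Learning Rate (GALR) PCA Algorithm

### 3.1. GALR PCA Algorithm Formulation

Let $C\neq0$ be symmetric and nonnegative definite, and let $A=aC+bI$. The GALR algorithm is

$$w(k+1)=w(k)+\frac{\xi}{w^T(k)Aw(k)}\,[Cw(k)-(w^T(k)Aw(k))\,w(k)]. \tag{1}$$

The case $A=C$ is that of [4], and the case $A=I$ is that of [6].

Let $\sigma$ be the largest eigenvalue of $C$ and $V_\sigma$ its eigenspace, of any dimension. Let $\tau$ be the largest eigenvalue of $C$ on $V_\sigma^\perp$, with $\tau=0$ if $V_\sigma^\perp=\{0\}$. Throughout Section 3 we assume

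$$0<\xi<1,\qquad w(0)\notin V_\sigma^\perp,\qquad A\text{ is nonnegative definite},\qquad a\sigma+b>0. \tag{2}$$

The last two conditions are implicit in [5], and Section 4.2 shows that they are necessary. They hold whenever $a,b\ge0$ are not both zero.

Let $u\ne0$ be the orthogonal projection of $w(0)$ onto $V_\sigma$. With $|\cdot|$ the Euclidean norm, put

$$v=\sqrt{\frac{\sigma}{a\sigma+b}}\;\frac{u}{|u|},\qquad \gamma=1-\frac{\tau}{\sigma}\in(0,1],\qquad \rho=1-\frac{\gamma\,\xi(1-\xi)}{2}\in(0,1).$$

We use the seminorm $\|w\|=(w^TAw/\sigma)^{1/2}$, for which $\|v\|=1$. With $M=C/\sigma$, a step of (1) is

$$w\longmapsto w'=(1-\xi)\,w+\xi\,\frac{Mw}{\|w\|^2}. \tag{3}$$

Both $A$ and $M$ are diagonal in an orthonormal eigenbasis of $C$. Hence $Mv=v$, and for $p\in R$ and $z\in V_\sigma^\perp$,

$$\|pv+z\|^2=p^2+\|z\|^2,\qquad Mz\in V_\sigma^\perp,\qquad \|Mz\|\le(1-\gamma)\|z\|. \tag{4}$$

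The set $H=\{pv+z:\ p>0,\ z\in V_\sigma^\perp\}$ contains $w(0)$. For $w=pv+z\in H$ define

$$L(w)=\frac{\|w-v\|^2}{p}=\frac{1+\|w\|^2-2p}{p}. \tag{5}$$

**Lemma 1.** If $w\in H$, then $w'$ is defined, $w'\in H$, and $L(w')\le\rho\,L(w)$.

*Proof.* Write $w=pv+z$ and $s=\|w\|^2\ge p^2>0$, and put

$$g=1-\xi+\frac{\xi}{s},\qquad c=\frac{\xi(1-\xi)}{s}.$$

By (3) and (4), $w'=gp\,v+z'$, where $z'\in V_\sigma^\perp$ and $\|z'\|\le h\|z\|$ with $h=g-\gamma\xi/s$. In particular $w'\in H$. Both $g$ and $h$ are at least $1-\xi$, so $g^2-h^2=(g-h)(g+h)\ge2\gamma c$. Therefore

$$\|w'\|^2\le g^2s-2\gamma c\,\|z\|^2. \tag{6}$$

Add $1-2gp$ to both sides and use the identity $1+g^2s=g(1+s)-c(s-1)^2$, which is the product of $g-1=\xi(1-s)/s$ and $gs-1=(1-\xi)(s-1)$. This gives

$$\|w'-v\|^2\le g\,\|w-v\|^2-c\left[(s-1)^2+2\gamma\|z\|^2\right]. \tag{7}$$

Since $\gamma\le1$, $\|z\|^2=s-p^2$ and $gs\le1+s$, the bracket is at least

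$$\frac\gamma2\left[(s-1)^2+4(s-p^2)\right]=\frac\gamma2\,(1+s+2p)(1+s-2p)\ge\frac\gamma2\,gs\,\|w-v\|^2.$$

As $cs=\xi(1-\xi)$, we obtain $\|w'-v\|^2\le\rho\,g\,\|w-v\|^2$. Divide by $gp$. □

**Remark.** The choice of $L$ has a geometric explanation, which the proof does not need. For positive definite $A$, the number $1+L(w)/2$ is the hyperbolic cosine of the distance from $w$ to $v$ in the half-space model $H$ of hyperbolic space [8]. The inversion $w\mapsto w/\|w\|^2$ preserves $L$, the map $M$ does not increase it, and the sublevel sets of $L$ are balls, hence convex. So the average (3) cannot increase $L$. The comparison of $\|w'\|^2$ with $g^2s$ in (6) has a counterpart in [5, Lemma 4]. There the difference is an error to be bounded, whereas here it supplies part of the contraction.

### 3.2. Boundedness

Put $K=L(w(0))+2$.

**Theorem 1.** Under (2), the trajectory of (1) is defined for all $k\ge0$, and

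$$\sigma K^{-2}\le w^T(k)Aw(k)\le\sigma K^2 .$$

*Proof.* By Lemma 1, every $w=w(k)$ lies in $H$ and satisfies $L(w)+2\le K$. Since $p\le\|w\|$, (5) gives $\|w\|+1/\|w\|\le K$. Hence $1/K\le\|w\|\le K$. □

### 3.3. Global Convergence

The next theorem contains [5, Theorem 3].

**Theorem 2.** Under (2), the trajectory of (1) converges to the eigenvector $v\in V_\sigma$, for which $|v|^2=\sigma/(a\sigma+b)$. Moreover $w^T(k)Aw(k)\to\sigma$, and

$$\|w(k)-v\|\le K\rho^{k/2}\qquad(k\ge0). \tag{8}$$

*Proof.* By (5), Lemma 1 and Theorem 1,

$$\|w(k)-v\|^2\le\|w(k)\|\,L(w(k))\le K\rho^kL(w(0))\le K^2\rho^k.$$

This is (8). It implies that $w^T(k)Aw(k)=\sigma\|w(k)\|^2\to\sigma$, and that the component of $w(k)$ orthogonal to $\ker A$ tends to $v$. If $A$ is nonsingular, we are done.

Otherwise $\ker A$ is the eigenspace of $C$ for the eigenvalue $\lambda=-b/a\in[0,\sigma)$. Step $k$ of (1) multiplies the component in $\ker A$ by $1-\xi+\xi\lambda/(w^T(k)Aw(k))$. These factors tend to $1-\xi+\xi\lambda/\sigma\in(0,1)$, so that component tends to zero geometrically. □

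## 4. Examples

### 4.1. An Exact Trajectory

Take $C=\mathrm{diag}(1,0)$, $a=b=\xi=1/2$ and $w(0)=(1/3,\,4/3)$. Then $v=(1,0)$, $\rho=7/8$ and $K=6$. **Table 1** lists the first iterates. The quantity $w^TAw$ falls and then overshoots its limit, while $L$ decreases at each step.

**Table 1.** The first iterates of (1), in exact arithmetic.

| $k$ | $w(k)$ | $w^T(k)Aw(k)$ | $L(w(k))$ |
|---|---|---|---|
| 0 | $(1/3,\ 4/3)$ | $1$ | $4$ |
| 1 | $(1/3,\ 2/3)$ | $1/3$ | $2$ |
| 2 | $(2/3,\ 1/3)$ | $1/2$ | $1/4$ |
| 3 | $(1,\ 1/6)$ | $73/72$ | $1/72$ |

For these data, the lower and upper bounds on $w^TAw$ stated in [5, Theorems 1 and 2] both equal $1$. The rows $k=1$ and $k=3$ show that those constants need correction. Theorem 1 above gives valid ones.

### 4.2. Selection of Parameters $a$, $b$ and $\xi$

Let $\xi>0$, and suppose that for every $w(0)\notin V_\sigma^\perp$ the trajectory is defined and converges to a nonzero vector of $V_\sigma$. Then the parameters must satisfy (2), for the following reasons.

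1) The component in $V_\sigma$ has a nonzero limit $w^*$, so its multiplier $1-\xi+\xi\sigma/(w^T(k)Aw(k))$ tends to $1$. Thus $(a\sigma+b)|w^*|^2=\sigma$, which forces $a\sigma+b>0$.

2) If $A$ had a negative eigenvalue, a corresponding eigenvector $z$ would lie in $V_\sigma^\perp$. For a suitable $t$, the vector $w(0)=v+tz$ would satisfy $w^T(0)Aw(0)=0$, and the first step would be undefined.

3) If $\xi=1$, the trajectory from $2v$ alternates between $2v$ and $v/2$. If $\xi>1$, the trajectory from $\sqrt{\xi/(\xi-1)}\,v$ reaches $0$ in one step.

## 5. Conclusion

Global convergence of the GALR algorithm follows from the inequality $L(w')\le\rho L(w)$, whose proof is a few lines of algebra and needs no prior bound on the trajectory. The inequality also identifies the limit and gives a contraction factor independent of $a$, $b$ and $w(0)$. It covers every choice of $a$, $b$ and $\xi>0$ for which global convergence holds.
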